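\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eVal}{\mathit{eVal}}
\newcommand{\wVal}{\mathit{wVal}}
\newcommand{\gVal}{\mathit{gVal}}
\newcommand{\fVal}{\mathit{fVal}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\obs}{\mathcal{Z}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}

\title{Guaranteed Payoff Optimization in POMDPs:\\
Finite-Time Approximation and Undecidability of the Exact Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guaranteed payoff optimization (GPO) problem for a discounted POMDP asks for a policy whose payoff is at least $t$ on every play and whose expected payoff is within $\varepsilon$ of the best such policy. Chatterjee, Novotn\'y, P\'erez, Raskin and \v{Z}ikeli\'c gave a planner that meets the threshold when rewards are observable and approaches the optimal expectation in the limit. They left the case $\varepsilon=0$ open, even for fully-observable MDPs. We show that with observable rewards one deterministic computation, of at most singly exponential length, solves GPO for all thresholds at once. With arbitrary rewards we solve GPO for all but finitely many thresholds. We also settle the exact problem for MDPs at every rational discount factor $\gamma$. It is solvable in exponential time if $1/\gamma$ is an integer. Otherwise no algorithm can compute even the first action of an optimal policy.
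\end{abstract}

\section{Introduction}

A policy with a high expected payoff can still produce unacceptable plays. For partially-observable Markov decision processes (POMDPs) with discounted payoff, Chatterjee et al.~\cite{CNPRZ17} therefore proposed to maximize the expectation only among policies all of whose plays reach a threshold $t$. This is the \emph{guaranteed payoff optimization} (GPO) problem.

Their two main theorems assume observable rewards. The first computes the best worst-case payoff from each belief support in exponential time. The second says that G-POMCP, a Monte Carlo planner restricted by these numbers, meets every feasible threshold. Three gaps remain. The expected payoff is known to be near-optimal only in the limit of many simulations. Without observable rewards the method can fail on thresholds far below the best feasible one (Example~\ref{ex:hidden}). And exact optimization is left open, even under full observation.

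Our contributions address these gaps in turn.
\begin{enumerate}
\item With observable rewards, we compute finite controllers that meet the threshold and are $\varepsilon$-optimal, for all thresholds at once (Theorem~\ref{thm:obs}). The time is polynomial in the horizon, the inverse precision and a covering number of the reachable beliefs. It is singly exponential even if $\gamma$ and $\varepsilon$ are given in binary. So the whole GPO problem is in the same complexity class as its worst-case part.
\item With arbitrary rewards, we solve GPO for every threshold outside a finite set of explicitly bounded size (Theorem~\ref{thm:gen}). The worst-case guarantee is obtained for every threshold below the best worst-case value.
\item Exact GPO in fully-observable MDPs is algorithmically solvable if and only if $1/\gamma$ is an integer (Theorem~\ref{thm:exact}). This answers the second open problem in the appendix of~\cite{CNPRZ17}, and shows that $\varepsilon>0$ is necessary in the first two results.
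\end{enumerate}

\paragraph{Related Works.}
Optimizing expectation under a sure constraint goes back to the beyond worst-case synthesis of Bruy\`ere et al.~\cite{BFRR14}, for mean payoff and shortest paths. A variant of GPO with probabilistic guarantees is studied in~\cite{CENR18}, and discounted percentile queries in MDPs are solved up to a gap in the threshold in~\cite{RRS15}.

The closest algorithm to ours is McMahan's approximation scheme for fully-observable MDPs with an almost-sure constraint~\cite{McM24}. We take two ideas from it: discretize the expectation instead of the constraint, and process successors one at a time as in knapsack algorithms. We claim no novelty for Theorem~\ref{thm:obs} in the special case of MDPs. Covering numbers were used to analyze unconstrained POMDP planning by Hsu, Lee and Rong~\cite{HLR07}. We combine these ideas so that approximating beliefs never affects the guarantee.

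Undecidability for POMDPs is classically derived from probabilistic automata by hiding the state of the automaton~\cite{MHC03}. We start from the same problem, but in an MDP nothing can be hidden, and we use the threshold constraint to fix the input word instead. The view of remaining thresholds as expansions in a rational base, and the growth of their denominators, appear in the work of Boker, Henzinger and Otop on the target discounted-sum problem~\cite{BHO15}. Bertrand et al.~\cite{BGRRV26} recently solved a stochastic version of that problem. Our results do not depend on the status of the original version.

\section{Preliminaries}

We mostly use the notation of~\cite{CNPRZ17}.

\begin{definition}\textbf{POMDPs.}
A POMDP $P=(S,\act,\delta,r,\obs,\mathcal{O},\lambda)$ has finite sets of states, actions and observations $S,\act,\obs$, transition probabilities $\delta(s'|s,a)$, rewards $r(s,a)$, an observation function $\mathcal{O}\colon S\to\obs$ and an initial belief $\lambda$. It comes with a discount factor $\gamma\in(0,1)$. All numbers are rational and written in binary. It is an MDP if $\mathcal{O}$ is injective and $\lambda$ is concentrated on one state.
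\end{definition}

\paragraph{Policies \& Values.}
A policy maps each history of actions and observations to a distribution on actions. A \emph{controller} is a deterministic policy given by a finite graph with actions on nodes and observations on edges. The payoff of a play $s_0a_0s_1a_1\dots$ is $\sum_i\gamma^ir(s_i,a_i)$. We write $\eVal(\sigma)$ for its expectation under $\sigma$, and $\wVal(\sigma)$ for its infimum over plays consistent with $\sigma$. All payoffs lie in an interval of length
\[
V=(\max r-\min r)/(1-\gamma).
\]
Sampling in advance one action for each history writes any policy as a mixture of deterministic policies that have no additional consistent plays. Hence every policy is matched or improved, in both values at once, by a deterministic one.

\paragraph{Beliefs \& Supports.}
Let $b$ be a belief with support $B$. If observation $o$ is possible after action $a$, the updated belief $b_{ao}$ has support
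\[
\Delta(B,a,o)=\{s'\mid \mathcal{O}(s')=o\text{ and }\delta(s'|s,a)>0\text{ for some }s\in B\}.
\]
The supports of beliefs reachable from $\lambda$ are called \emph{valid}. Let $N$ be their number and $m$ their largest size. Let $\Cov(\rho)$ be the least number of sets that cover the reachable beliefs, where each set has $\ell_1$-diameter at most $\rho$ and consists of beliefs with a common support. A grid of width $\rho/(2m)$ on all but one coordinate gives
\begin{equation}\label{eq:cov}
N\le\Cov(\rho)\le N(1+2m/\rho)^{m-1}.
\end{equation}

\paragraph{Observable Rewards.}
Rewards are \emph{observable} if $r(\cdot,a)$ has a constant value $r(B,a)$ on each valid support $B$. This is the form in which the assumption is used in \cite[Lemma~2]{CNPRZ17}. The \emph{future value} $\fVal(B)$ is the supremum of the worst-case values of policies started in $B$. With observable rewards, $\fVal$ is the unique solution of
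\begin{equation}\label{eq:game}
\fVal(B)=\max_{a}\ \min_{o:\,\Delta(B,a,o)\ne\emptyset}\big(r(B,a)+\gamma\,\fVal(\Delta(B,a,o))\big)
\end{equation}
over the valid supports \cite[Proposition~2]{CNPRZ17}.

\paragraph{Main Computational Questions.}
A threshold $t$ is \emph{feasible} if some policy has $\wVal(\sigma)\ge t$. Put
\[
f=\sup_\sigma\wVal(\sigma),\qquad \gVal(t)=\sup\{\eVal(\sigma)\mid\wVal(\sigma)\ge t\},
\]
with $\sup\emptyset=-\infty$. A \emph{$(t,\varepsilon)$-solution} is a policy with $\wVal(\sigma)\ge t$ and $\eVal(\sigma)\ge\gVal(t)-\varepsilon$. The GPO problem asks for one, given $P$, $t$ and $\varepsilon>0$. The \emph{exact} GPO problem asks for a $(t,0)$-solution, which we call an optimal policy. In an MDP one exists for every feasible $t$ \cite[Corollary~1]{CNPRZ17}.

\section{Computing Certified Controllers}\label{sec:alg}

G-POMCP allows an action if the least reward it can yield, plus the discounted future value, covers the remaining threshold. With hidden rewards this test is too strict.

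\begin{example}\label{ex:hidden}
Take $\gamma=\frac12$, one action, one observation and two initial states. One produces the rewards $0,2,0,0,\dots$ and the other $1,0,0,\dots$. Both plays have payoff $1$. But the least first reward is $0$, and so is the future value after one step. The test therefore allows no action for any $t\in(0,1]$.
\end{example}

We instead keep a separate bound for each state. Adding a constant to all rewards shifts all payoffs equally, so in this section and the next we assume $\min r=0$. Payoffs then lie in $[0,V]$. The case $V=0$ is trivial, and we assume that precisions are at most $V$.

\paragraph{Records.}
A \emph{record} for a support $B$ is a triple $(\pi,\alpha,w)$, where $\pi$ is a controller and $\alpha,w\in[0,V]^B$. We require that, from each $s\in B$, the controller $\pi$ has expected payoff at least $\alpha(s)$ and worst-case payoff at least $w(s)$.

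The algorithm builds lists of records. It has an \emph{observable} version, for observable rewards, and a \emph{general} version. Given a precision $\eta>0$, it sets
\[
\xi=\frac{\eta(1-\gamma)}{2(|\obs|+1)},\qquad \rho=\frac{\xi}{V},\qquad T=\min\{i\mid\gamma^iV\le\eta/2\}.
\]

\paragraph{A Net of Beliefs.}
Start with $\net=\{\lambda\}$. While some $b\in\net$ has a successor $b_{ao}$ such that no member of $\net$ with the same support is within distance $\rho$ of it, add $b_{ao}$ to $\net$. Members with equal supports are more than $\rho$ apart, so $|\net|\le\Cov(\rho)$. In the end, every successor $b_{ao}$ of a member has a \emph{representative} in $\net$ with the same support and at distance at most $\rho$.

\paragraph{Backups.}
We compute lists $L_0(b),\dots,L_T(b)$ for each $b\in\net$. Let $B$ be the support of $b$. The list $L_0(b)$ has one record, with $\alpha=0$. In the observable version, its controller tracks the support and plays maximizing actions in~\eqref{eq:game}, and $w$ is constantly $\fVal(B)$. In the general version, its controller repeats a fixed action and $w=0$.

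To obtain $L_{i+1}(b)$, do the following for each action $a$. Let $o_1,\dots,o_\ell$ be the possible observations, let $B_j=\Delta(B,a,o_j)$, and let $b_j$ be the representative of $b_{ao_j}$. Begin with the single pair of constant vectors $(x,z)=(0,V)$ on $B$. At stage $j=1,\dots,\ell$, extend every current pair by every record $(\pi,\alpha,w)\in L_i(b_j)$:
\begin{equation}\label{eq:extend}
\begin{aligned}
x'(s)&=x(s)+\sum_{s'\in B_j}\delta(s'|s,a)\,\alpha(s'),\\
z'(s)&=\min\big(\{z(s)\}\cup\{w(s')\mid s'\in B_j,\ \delta(s'|s,a)>0\}\big).
\end{aligned}
\end{equation}
Then prune the resulting pairs.
\begin{itemize}
\item \emph{Observable version.} For each value of $\lfloor b\cdot x'/\xi\rfloor$, keep one pair with the largest $\min_s z'(s)$.
\item \emph{General version.} For each value of $\big(\lfloor b\cdot x'/\xi\rfloor,(\lfloor z'(s)/\xi\rfloor)_{s\in B}\big)$, keep any one pair.
\end{itemize}
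Each pair $(x,z)$ left after stage $\ell$ contributes a record to $L_{i+1}(b)$. Its vectors are $r(\cdot,a)+\gamma x$ and $r(\cdot,a)+\gamma z$. Its controller plays $a$ and, on observing $o_j$, continues with the controller chosen at stage $j$.

No stored vector is ever rounded, and representatives have the correct supports. The approximation thus affects only which records survive. For a record in $L_T(\lambda)$ we call $\hat e=\lambda\cdot\alpha$ and $\hat w=\min_s w(s)$ its \emph{certified values}.

\begin{lemma}\label{lem:lists}
Every record $(\pi,\alpha,w)\in L_T(\lambda)$ satisfies $\eVal(\pi)\ge\hat e$ and $\wVal(\pi)\ge\hat w$. For every policy $\sigma$, some record in $L_T(\lambda)$ has $\hat e\ge\eVal(\sigma)-\eta$ and
\[
\hat w\ge\wVal(\sigma)\ \text{ (observable version)},\qquad \hat w\ge\wVal(\sigma)-\eta\ \text{ (general version)}.
\]
The observable version takes time polynomial in the input size, $1/\rho$ and $\Cov(\rho)$. The general version takes time polynomial in the input size, $N$ and $(m/\rho)^m$.
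\end{lemma}

\section{Solving the GPO Problem}

\paragraph{Observable Rewards.}
Here Lemma~\ref{lem:lists} loses nothing in the worst-case value, so one list serves all thresholds.

\begin{theorem}\label{thm:obs}
Given a POMDP with observable rewards and $\varepsilon>0$, one can compute a list of controllers with certified values such that, for every real $t$:
\begin{enumerate}
\item[(a)] $t$ is feasible if and only if some entry has $\hat w\ge t$;
\item[(b)] among such entries, one with the largest $\hat e$ is a $(t,\varepsilon)$-solution.
\end{enumerate}
The time is polynomial in the input size, $1/\rho$ and $\Cov(\rho)$, where $\rho=\varepsilon(1-\gamma)/(2(|\obs|+1)V)$. In particular, it is at most exponential in the binary size of $(P,\gamma,\varepsilon)$.
\end{theorem}

Feasibility alone is EXPTIME-hard \cite[Theorem~3]{CNPRZ17}, so the complexity class is optimal. For comparison, the tree of histories up to depth $T$ can be doubly exponential when $\gamma$ is given in binary.

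\paragraph{Arbitrary Rewards.}
Given $t$ and $\varepsilon$, run the general version for $\eta=\varepsilon/4,\varepsilon/8,\dots$. After each round compute from $L_T(\lambda)$
\[
\mathit{lo}=\max\{\hat e\mid\hat w\ge t\},\qquad \mathit{hi}=\eta+\max\{\hat e\mid\hat w\ge t-\eta\},
\]
with $\max\emptyset=-\infty$. If $\mathit{hi}=-\infty$, report that $t$ is infeasible. Otherwise, if $\mathit{hi}-\mathit{lo}\le\varepsilon$, output a controller attaining $\mathit{lo}$.

\begin{theorem}\label{thm:gen}
For every POMDP and $\varepsilon>0$ there is a set $\mathcal{T}$ of at most $1+2V/\varepsilon$ reals such that the following holds for all rational $t$.
\begin{enumerate}
\item[(a)] If the procedure halts, it outputs a $(t,\varepsilon)$-solution or correctly reports infeasibility.
\item[(b)] If $t$ has distance $d>0$ from $\mathcal{T}$, it halts in time polynomial in the input size, $N$ and
\[
\left(\frac{2m|\obs|V}{(1-\gamma)\min(\varepsilon,d)}\right)^{m}.
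\]
\item[(c)] If $t<f$, whether or not $t\in\mathcal{T}$, every round with $\eta<f-t$ yields a controller with $\hat w\ge t$.
\end{enumerate}
\end{theorem}

\section{The Exact GPO Problem}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Fix a rational $\gamma\in(0,1)$. Consider as inputs fully-observable MDPs with discount factor $\gamma$, and rationals $t,v$.
\begin{enumerate}
\item[(a)] If $1/\gamma$ is an integer, then $\gVal(t)$ and, for feasible $t$, an optimal controller are computable in exponential time. Deciding $\gVal(t)\ge v$ is EXPTIME-complete.
\item[(b)] If $1/\gamma$ is not an integer, then no algorithm computes the first action of an optimal policy, even if $t$ is promised to be feasible. Moreover, each of the following is undecidable:
\begin{itemize}
\item whether $\gVal(t)>v$, and whether $\gVal(t)=v$;
\item whether some policy, or some controller, has $\wVal>t$ and $\eVal>v$;
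\item whether some controller has $\wVal\ge t$ and $\eVal\ge v$.
\end{itemize}
\end{enumerate}
\end{theorem}

The second item is the discounted-sum form of the beyond worst-case problem of~\cite{BFRR14}.

\paragraph{Overview of the Reduction.}
We let the policy withdraw integer amounts from the payoff it has accumulated. The threshold forbids withdrawing too much, and the expectation penalizes withdrawing too little. An optimal policy must then output the digits of its balance in a base $\beta$. If $\beta$ is not an integer, small random deposits make the possible balances dense, so every word occurs among these digits. We feed the digits to a probabilistic automaton. The policy sees the state of the automaton, but it cannot afford to change the word.

\paragraph{Conventions.}
Fix $L\ge2$ with $\beta=\gamma^{-L}\ge8$, and put $K=\lfloor\beta\rfloor$ and $\theta=1/(4\beta)$. We describe MDPs with discount factor $1/\beta$ in which an action draws one of finitely many visible outcomes, each with a reward and a successor. To get an ordinary MDP with discount factor $\gamma$, replace each outcome by its own path of $L$ transitions. The second transition pays the reward of the outcome divided by $\gamma$, the others pay $0$, and actions inside the path have no effect. This preserves payoffs and probabilities, and deterministic policies and controllers translate in both directions.

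\begin{definition}\textbf{Drivers.}
A driver has a finite set of modes, one of them initial, and a finite set of moves. To each mode $c$, integer $k\in[-K,K]$ and move $u$ it assigns a \emph{bonus} $\kappa\in[-\frac18,\frac18]$ and a finitely supported distribution on pairs $(c',e)$. Here $c'$ is a mode and $e\in[-1,1]$ is a \emph{deposit}. All numbers are rational.
\end{definition}

\paragraph{The MDP of a Driver.}
Its states are the modes and an absorbing state $\bot$ with reward $0$. Its actions are the pairs $(k,u)$. Playing $(k,u)$ in mode $c$ has the following outcomes, where $(c',e)$ is drawn from the driver and $\bar e$ is the mean of $e$.
\[
\begin{array}{l|c|c|c}
&\text{probability}&\text{reward}&\text{successor}\\ \hline
\text{continue}&1/4&-k+e/\beta&c'\\
\text{audit}&1/4&\frac12-k&\bot\\
\text{prize}&1/2&3k+4K+1+2\kappa-\bar e/(2\beta)&\bot
\end{array}
\]
While the play continues, define the \emph{balance} by
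\begin{equation}\label{eq:balance}
y_0=0,\qquad y_{n+1}=\beta(y_n-k_n)+e_n.
\end{equation}
A deterministic policy is \emph{greedy} if it always chooses $k_n=\lfloor y_n+\frac12\rfloor$. Its moves $u_n$ are unrestricted. Greedy play keeps $|y_n|\le\beta/2+1$, so the required $k_n$ lies in $[-K,K]$. Let $\Eh_\sigma$ denote expectation in the process in which every step continues, and put $v_0=(2K+\frac58)/(1-\theta)$.

\begin{lemma}\label{lem:greedy}
In the MDP of a driver, every deterministic policy $\sigma$ satisfies
\begin{equation}\label{eq:value}
\eVal(\sigma)=v_0+\Eh_\sigma\sum_{n\ge0}\theta^n(k_n+\kappa_n).
\end{equation}
Greedy policies have $\wVal\ge0$. If $\wVal(\sigma)\ge0$ and $\sigma$ is not greedy, then some greedy policy has a strictly larger expected value.
\end{lemma}

\paragraph{Probabilistic Automata.}
A probabilistic finite automaton $\mathcal{B}$ has a finite state set $Q$, an initial state, a set of accepting states, and a rational stochastic matrix for each letter. Write $\mathrm{acc}(w)$ for the probability of accepting the word $w$. Call $\mathcal{B}$ \emph{nonempty} if $\mathrm{acc}(w)>\frac12$ for some $w$. We use the following result of Condon and Lipton~\cite{CL89}; see \cite[Theorems~1 and~7]{Rot24} for a full proof. \emph{From a two-counter machine one can compute an automaton over two letters that is nonempty if and only if the machine halts.} We name the letters $-1$ and $1$.

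\begin{proposition}\label{prop:red}
Suppose $1/\gamma$ is not an integer. From $\mathcal{B}$ one can compute a driver whose MDP has the following properties.
\begin{enumerate}
\item[(i)] If $\mathcal{B}$ is nonempty, some controller has $\wVal>0$ and $\eVal>v_0$.
\item[(ii)] If $\mathcal{B}$ is empty, then $\gVal(0)=v_0$, and no controller has $\wVal\ge0$ and $\eVal\ge v_0$.
\end{enumerate}
\end{proposition}

The main obstacle is the digit sum $\sum_n\theta^nk_n$ in~\eqref{eq:value}. It is needed to force greedy play, but we have no closed form for it. We choose the deposits so that its expectation vanishes by symmetry.

\begin{remark}
Precede the MDP by a fair coin flip that leads to $\bot$ or to the initial mode, with reward $0$. Then $f=0$, so comparing $\gVal(t)$ with $v$ stays undecidable at $t=f$. The appendix of~\cite{CNPRZ17} suggests solving this case by keeping only the maximizing actions in~\eqref{eq:game}. That does not suffice, because a favorable random outcome can make further actions safe.
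\end{remark}

\begin{remark}\label{rem:pspace}
For every fixed rational $\gamma$, approximating $\gVal(t)$ in MDPs within an error given in binary is PSPACE-hard (Appendix~\ref{app:integer}). So even for MDPs the dependence on $1/\varepsilon$ in Theorem~\ref{thm:obs} cannot be made polylogarithmic unless $\mathrm{P}=\mathrm{PSPACE}$.
\end{remark}

\section{Discussion}

A sure bound on the discounted payoff can be combined with a finite-time bound on the loss in expectation. For each precision, observability of rewards matters at only finitely many thresholds. Exact optimization behaves differently: maximizing either value alone in an MDP is decidable, while the combination is not unless $1/\gamma$ is an integer. Our results concern worst-case complexity. We have not implemented the algorithms and do not claim that they outperform G-POMCP on benchmarks.

\appendix
\begin{center}{\Large Technical Appendix}\end{center}

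\section{Formal Proof of Lemma~\ref{lem:lists}}

For a deterministic policy $\sigma$, let $E_\sigma(s)$ and $W_\sigma(s)$ be its expected and worst-case payoffs from $s$. If $\sigma$ plays $a$ and continues as $\sigma_j$ after $o_j$, then for $s\in B$
\begin{equation}\label{eq:rec}
\begin{aligned}
E_\sigma(s)&=r(s,a)+\gamma\sum_j\sum_{s'\in B_j}\delta(s'|s,a)E_{\sigma_j}(s'),\\
W_\sigma(s)&=r(s,a)+\gamma\min\{W_{\sigma_j}(s')\mid j\le\ell,\ s'\in B_j,\ \delta(s'|s,a)>0\}.
\end{aligned}
\end{equation}

\paragraph{The Bounds Are Valid.}
In the general version the initial bounds hold because rewards are nonnegative. In the observable version the initial controller ensures $r(B,a)+\gamma\fVal(B')\ge\fVal(B)$ at each step from $B$ to $B'$, and these inequalities telescope. By~\eqref{eq:extend} and~\eqref{eq:rec}, backups preserve validity. They also keep all entries in $[0,V]$, since $0\le r\le(1-\gamma)V$. This proves the first assertion.

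\paragraph{The Lists Are Rich Enough.}
Put $\eta_0=V$ and $\eta_{i+1}=\gamma(\eta_i+(|\obs|+1)\xi)$. We show by induction on $i$ that, for every $b\in\net$ with support $B$ and every deterministic $\sigma$, some record in $L_i(b)$ satisfies $b\cdot\alpha\ge b\cdot E_\sigma-\eta_i$ and
\[
\min_B w\ge\min_B W_\sigma\ \text{ (observable)},\qquad w\ge W_\sigma-\eta_i\text{ on }B\ \text{ (general)}.
\]
For $i=0$ this follows from $E_\sigma,W_\sigma\le V$ and $\min_BW_\sigma\le\fVal(B)$.

For the step, decompose $\sigma$ as above. Let $(\pi_j,\alpha_j,w_j)\in L_i(b_j)$ be the record that the hypothesis gives for $\sigma_j$. The entries of $\alpha_j-E_{\sigma_j}$ lie in $[-V,V]$, and $\|b_{ao_j}-b_j\|_1\le\rho=\xi/V$. Hence
\begin{equation}\label{eq:transfer}
b_{ao_j}\cdot\alpha_j\ge b_{ao_j}\cdot E_{\sigma_j}-\eta_i-\xi.
\end{equation}
Let $(x_j,z_j)$ be the pair obtained by extending $(0,V)$ with the first $j$ of these records, without pruning. We claim that some pair $(x,z)$ surviving stage $j$ satisfies $b\cdot x\ge b\cdot x_j-j\xi$ and
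\[
\min z\ge\min z_j\ \text{ (observable)},\qquad z\ge z_j-j\xi\ \text{ (general)}.
\]
This is clear for $j=0$. Extending both pairs by the next record preserves these inequalities, for three reasons:
\begin{itemize}
\item it adds the same amount to $b\cdot x$ and to $b\cdot x_j$;
\item it replaces $\min z$ by $\min(\min z,\min w_{j+1})$, and likewise for $z_j$, because every state of $B_{j+1}$ has a predecessor in $B$;
\item in each coordinate it takes the minimum of $z$, and of $z_j$, with the same numbers.
\end{itemize}
Pruning then loses less than $\xi$ in $b\cdot x$. It loses nothing in $\min z$ in the observable version, and less than $\xi$ in each coordinate of $z$ in the general version. This proves the claim.

Take the record produced by the pair for $j=\ell\le|\obs|$. We have
\[
b\cdot x_\ell=\sum_j\Pr(o_j\mid b,a)\ b_{ao_j}\cdot\alpha_j,
\]
so \eqref{eq:rec} and \eqref{eq:transfer} give $b\cdot\alpha\ge b\cdot E_\sigma-\gamma(\eta_i+\xi+\ell\xi)\ge b\cdot E_\sigma-\eta_{i+1}$. In the general version, \eqref{eq:rec} gives $w\ge W_\sigma-\gamma(\eta_i+\ell\xi)$. In the observable version,
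\[
\min_B w\ge r(B,a)+\gamma\min_j\min_{B_j}w_j\ge r(B,a)+\gamma\min_j\min_{B_j}W_{\sigma_j}=\min_BW_\sigma.
\]
This completes the induction. Since $\eta_T\le\gamma^TV+(|\obs|+1)\xi/(1-\gamma)\le\eta$, and deterministic policies suffice, the second assertion follows.

\paragraph{Running Time.}
We have $T=O(\log(2V/\eta)/(1-\gamma))$, and both $T$ and $1/(1-\gamma)$ are polynomial in $1/\rho$. Each member of $\net$ is reached by a history shorter than $|\net|$, so its bit size is polynomial in $|\net|$ and the input size. At most $1/\rho+1$ pairs survive a stage in the observable version, and at most $(1/\rho+1)^{m+1}$ in the general version. Controllers are stored with pointers to their continuations.

The future values are found by the usual method of iteration and rounding (cf.~\cite{ZP96}). Fixing optimal choices in~\eqref{eq:game} shows that each $\fVal(B)$ is the payoff of a lasso with at most $N$ steps. Its bit size is therefore bounded by a polynomial $D$ in $N$ and the input size. The right side of~\eqref{eq:game} is a $\gamma$-contraction. So polynomially many iterations in $D$ and $1/(1-\gamma)$, followed by continued-fraction rounding, give the exact values and hence the maximizing actions.

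Finally, all vectors at level $i$ have the common denominator $d_0d_1^i$. Here $d_0$ is a common denominator of the initial vectors, and $d_1$ is the product of the denominators in $\gamma$, $r$ and $\delta$. All numbers thus have polynomial size. Together with~\eqref{eq:cov}, this gives the stated bounds. \qed

\section{Formal Proof of Theorems~\ref{thm:obs} and~\ref{thm:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Run the observable version with $\eta=\varepsilon$. An entry with $\hat w\ge t$ meets the threshold. Conversely, for every $\sigma$ with $\wVal(\sigma)\ge t$, Lemma~\ref{lem:lists} gives an entry with $\hat w\ge t$ and $\hat e\ge\eVal(\sigma)-\varepsilon$. This proves (a), and taking the supremum over $\sigma$ proves (b). The exponential bound follows from~\eqref{eq:cov}, because $N\le2^{|S|}$, $m\le|S|$, and $\log(1/\rho)$ is polynomial in the input size.
\end{proof}

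\begin{proof}[Proof of Theorem~\ref{thm:gen}]
In every round, Lemma~\ref{lem:lists} gives
\begin{equation}\label{eq:sandwich}
\gVal(t)\le\mathit{hi}\le\gVal(t-\eta)+\eta,\qquad \mathit{lo}\ge\gVal(t+\eta)-\eta.
\end{equation}
The first inequality proves (a), and the last proves (c).

For each integer $j$ with $0\le j\le2V/\varepsilon$, let $t_j=\sup\{t'\mid\gVal(t')\ge j\varepsilon/2\}$, provided this set is nonempty. Let $\mathcal{T}$ consist of these numbers. Note that $t_0=f$. Consider a round with $\eta<d$. Then either $t-\eta>f$ or $t+\eta<f$.

In the first case $\mathit{hi}=-\infty$ and the procedure halts. In the second case $\gVal(t-\eta)-\gVal(t+\eta)<\varepsilon/2$. Indeed, otherwise some $j$ satisfies $\gVal(t+\eta)<j\varepsilon/2\le\gVal(t-\eta)$, and since $\gVal$ is nonincreasing this gives $|t_j-t|\le\eta<d$. Now~\eqref{eq:sandwich} yields $\mathit{hi}-\mathit{lo}<\varepsilon/2+2\eta\le\varepsilon$, and the procedure halts again.

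Hence every executed round has $\eta\ge\min(\varepsilon/4,d/2)$, and (b) follows from Lemma~\ref{lem:lists}.
\end{proof}

\section{Formal Proof of Lemma~\ref{lem:greedy}}

The expected reward of action $(k,u)$ in a mode is
\[
\tfrac14\Big(-k+\frac{\bar e}{\beta}\Big)+\tfrac14\Big(\tfrac12-k\Big)+\tfrac12\Big(3k+4K+1+2\kappa-\frac{\bar e}{2\beta}\Big)=k+\kappa+2K+\tfrac58.
\]
Each step continues with probability $\frac14$ whatever the action, and step $n$ is discounted by $\beta^{-n}$. This proves~\eqref{eq:value}.

By~\eqref{eq:balance}, the payoff of $n$ continuing steps is $\beta^{-n}y_n$. An audit at step $n$ therefore gives the total payoff
\begin{equation}\label{eq:audit}
\beta^{-n}\big(y_n-k_n+\tfrac12\big).
\end{equation}
A prize pays more than an audit, since the difference of the rewards is
\[
4(k+K)+\tfrac12+2\kappa-\frac{\bar e}{2\beta}\ge\tfrac12-\tfrac14-\tfrac1{16}>0.
\]
Under a greedy policy \eqref{eq:audit} is nonnegative, and a play that continues forever has payoff $\lim_n\beta^{-n}y_n=0$. So greedy policies have $\wVal\ge0$.

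Now let $\wVal(\sigma)\ge0$. By~\eqref{eq:audit}, $\sigma$ always chooses $k_n\le\lfloor y_n+\frac12\rfloor$. Let $\sigma'$ follow $\sigma$ until $\sigma$ is about to make its first non-greedy choice, and from that step on play greedily with a fixed move. Condition on a history at which this switch occurs, say at step $n$. There $\sigma'$ gains at least $1$ in $k_n$ and loses at most $\frac14$ in $\kappa_n$. At each later step it loses at most $2K+\frac14$ in $k+\kappa$. Its conditional gain in~\eqref{eq:value} is therefore at least $\theta^n$ times
\[
\frac34-\Big(2K+\frac14\Big)\frac{\theta}{1-\theta}\ \ge\ \frac34-\frac{2\beta+1/4}{4\beta-1}\ >\ 0.
\]
The switching histories define disjoint events, and outside them the two policies agree. If $\sigma$ is not greedy, one of these events has positive probability, so $\eVal(\sigma')>\eVal(\sigma)$. \qed

\section{Formal Proof of Proposition~\ref{prop:red} and Theorem~\ref{thm:exact}(b)}

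Write $\beta=q/p$ in lowest terms. Since $1/\gamma$ is not an integer, $p\ge2$.

\paragraph{The Driver.}
The modes are $\mathit{start}$ (initial), $\mathit{idle}$, $\mathit{done}$ and the states $Q$ of $\mathcal{B}$. The moves are $\mathit{wait}$ and $\mathit{bet}$. In $\mathit{start}$ the deposit is uniform on $\{-1/p^2,1/p^2\}$. In every other mode it is uniform on the $2p-1$ numbers $j/p$ with $j\in\mathbb{Z}$ and $|j|<p$. The next mode is determined as follows.
\begin{itemize}
\item From $\mathit{start}$ it is $\mathit{idle}$.
\item From $\mathit{idle}$ under $\mathit{wait}$ it is $\mathit{idle}$.
\item From $\mathit{idle}$ under $\mathit{bet}$, if the deposit is $0$, it is the initial state of $\mathcal{B}$.
\item From $c\in Q$, if $k\in\{-1,1\}$ and the deposit is $0$, it is drawn from the transition of $\mathcal{B}$ from $c$ on the letter $k$.
\item In all other cases it is $\mathit{done}$.
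\end{itemize}
If $c\in Q$ and $k=0$, the bonus is $\frac18$ for accepting $c$ and $-\frac18$ for other $c$. All remaining bonuses are $0$.

\paragraph{The Digit Sum Vanishes.}
Under a greedy policy, the $y_n$ and $k_n$ are functions of the deposits alone, with $k_0=0$ and $y_1=\pm1/p^2$. We claim that
\begin{equation}\label{eq:den}
p^{n+1}y_n\text{ is an integer coprime to }p\qquad(n\ge1).
\end{equation}
This follows by induction, since $p^{n+2}y_{n+1}=qp^{n+1}(y_n-k_n)+p^{n+2}e_n$ is an integer congruent to $qp^{n+1}y_n$ modulo $p$. As $p^{n+1}\ge4$, no $y_n$ lies in $\frac12+\mathbb{Z}$. So rounding has no ties, and negating all deposits negates every $y_n$ and $k_n$. The deposits are independent and symmetric, and their law does not depend on the moves. Hence $\Eh_\sigma k_n=0$, and
\begin{equation}\label{eq:bonus}
\eVal(\sigma)=v_0+\Eh_\sigma\sum_n\theta^n\kappa_n\qquad\text{for every greedy }\sigma.
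\end{equation}

\paragraph{The Value of a Bet.}
For $x\in[-\frac12,\frac12)$ define digits $d_1,d_2,\dots$ by
\[
x_0=x,\qquad d_i=\lfloor\beta x_{i-1}+\tfrac12\rfloor,\qquad x_i=\beta x_{i-1}-d_i.
\]
Say that $x$ \emph{spells} $w\in\{-1,1\}^\ell$ if its digits begin with $w$ followed by $0$. A number spells at most one word.

Suppose that a greedy policy bets in $\mathit{idle}$ at step $n$, and let $x=y_n-k_n$. This happens at most once in a play, and later moves have no effect. As long as the deposits are $0$, the withdrawals $k_{n+1},k_{n+2},\dots$ are the digits of $x$, whichever states of $\mathcal{B}$ are visited. If $x$ spells no word, no bonus is ever paid. If $x$ spells a word $w$ of length $\ell$, a bonus is paid exactly when $e_n=\dots=e_{n+\ell}=0$, and it is paid at step $n+\ell+1$. The conditional expectation of the sum in~\eqref{eq:bonus} is then
\begin{equation}\label{eq:bet}
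\frac{\theta^{\,n+\ell+1}}{(2p-1)^{\ell+1}}\cdot\frac{2\,\mathrm{acc}(w)-1}{8}.
\end{equation}

\paragraph{Every Word Occurs.}
If $|z|<\frac12$ and $d\in\{-1,0,1\}$, then $(d+z)/\beta$ lies in $(-\frac12,\frac12)$, has first digit $d$, and leaves the remainder $z$. So a word $w=w_1\dots w_\ell$ is spelled by every point of the open interval
\[
I_w=\Big\{\sum_{i=1}^{\ell}w_i\beta^{-i}+z\beta^{-\ell-1}\ \Big|\ |z|<\tfrac12\Big\}\subseteq(-\tfrac12,\tfrac12).
\]
We show that, for large $n$, greedy play has $y_n-k_n\in I_w$ with positive probability.

Fix $y_1=1/p^2$ and consider the $p^{n-1}$ sequences $e_1,\dots,e_{n-1}$ with entries in $\{0,\frac1p,\dots,\frac{p-1}{p}\}$. Each gives
\[
y_n=\beta^{n-1}y_1+\sum_{i=1}^{n-1}\big(\beta^{n-1-i}e_i-\beta^{n-i}k_i\big)\ \in\ \beta^{n-1}y_1+p^{-(n-1)}\mathbb{Z}.
\]
These values are distinct modulo $1$. To see this, take two sequences that first differ at index $i$, and let $D_j\in\mathbb{Z}[1/p]$ be the difference of their balances at step $j$. Then $D_{i+1}$ is not an integer, and $pD_{j+1}-qD_j$ is an integer for all $j\ge1$. If $D_{j+1}$ is an integer then so is $qD_j$, and hence so is $D_j$, because $\gcd(p,q)=1$. Thus $D_n$ is not an integer.

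The coset above has exactly $p^{n-1}$ classes modulo $1$, so all of them occur. Therefore $y_n-k_n$ takes, with positive probability, every value that a grid of spacing $p^{-(n-1)}$ has in $[-\frac12,\frac12)$. For large $n$ one of these values lies in $I_w$.

\paragraph{The Nonempty Case.}
Let $\mathrm{acc}(w)>\frac12$, and choose $n\ge1$ as above. Let $\sigma$ be the greedy policy that bets only at step $n$, and only if $y_n-k_n\in I_w$. By \eqref{eq:bonus} and~\eqref{eq:bet}, $\eVal(\sigma)>v_0$.

Let $\sigma_J$ follow $\sigma$ for $J$ steps and then play $(-K,\mathit{wait})$ forever. This is a controller, and by discounting $\eVal(\sigma_J)>v_0$ for large $J$. The plays that reach $\bot$ during the first $J$ steps have finitely many payoffs. These are all positive, by~\eqref{eq:audit} and the absence of ties. Every other play has $y_J\ge-\beta/2-1$, receives at least $K-1/\beta$ at step $J$, and receives nonnegative rewards afterwards. Its payoff is at least $\beta^{-J}(K-1/\beta-\beta/2-1)$, which is positive because $\beta\ge8$. So $\wVal(\sigma_J)>0$, which proves (i).

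\paragraph{The Empty Case.}
Now \eqref{eq:bet} is never positive. So every greedy policy has $\eVal\le v_0$, and one that never bets attains $v_0$. Lemma~\ref{lem:greedy} gives $\gVal(0)=v_0$. It also shows that a controller with $\wVal\ge0$ and $\eVal\ge v_0$ must be greedy.

No controller is greedy. Suppose one is. Consider a consistent play that always continues, in which all deposits after the first are $0$ and each next mode is a fixed function of the current mode and action. The sequence of modes and controller nodes is eventually periodic. Hence so is $(k_n)$, with some period $h\ge1$. For all large $n$,
\[
y_{n+1+h}-y_{n+1}=\beta\,(y_{n+h}-y_n).
\]
Greedy balances are bounded, so $y_{n+h}=y_n$ for large $n$. This contradicts~\eqref{eq:den} and proves (ii). \qed

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Proposition~\ref{prop:red}, with $t=0$ and $v=v_0$, reduces the halting problem or its complement to each of the listed questions.

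For the first action, take disjoint recursively enumerable sets $X,Y\subseteq\mathbb{N}$ that no recursive set separates. Given $i$, compute automata $\mathcal{B}_X$ and $\mathcal{B}_Y$ that are nonempty exactly when $i\in X$ and $i\in Y$, respectively. Join their MDPs by a new initial state with reward $0$, in which one action enters the first MDP and all other actions enter the second. The threshold $0$ is feasible, and $v_0$ is the same in both parts.

If $i\in X$, the first part has $\gVal(0)>v_0$ and the second has $\gVal(0)=v_0$. So every optimal policy enters the first part with probability $1$. If $i\in Y$, every optimal policy enters the second. An algorithm returning an action that some optimal policy plays first with positive probability would thus separate $X$ from $Y$.
\end{proof}

\section{Formal Proof of Theorem~\ref{thm:exact}(a) and Remark~\ref{rem:pspace}}\label{app:integer}

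\paragraph{Upper Bound.}
We use the standard product with the remaining threshold. Shift and scale so that the rewards are nonnegative integers with minimum $0$ and $t$ is an integer. Along a play put
\[
x_0=\max(0,t),\qquad x_{n+1}=\max\big(0,\,(x_n-r(s_n,a_n))/\gamma\big).
\]
These are integers because $1/\gamma$ is. Since rewards are nonnegative, $x_n$ is the positive part of $\gamma^{-n}\big(t-\sum_{i<n}\gamma^ir(s_i,a_i)\big)$. So the play has payoff at least $t$ if and only if $x_n\le V$ for all $n$.

Form the product MDP on $S\times\{0,\dots,\lfloor V\rfloor\}$, which has exponential size. Repeatedly delete actions that can leave the remaining state set, and states with no action left. If the initial state is absent, $t$ is infeasible. Otherwise the policies with $\wVal\ge t$ are exactly the policies of the remaining MDP. Linear programming finds its optimal value and an optimal deterministic memoryless policy in time polynomial in its size. That policy is a controller for the original MDP.

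\paragraph{Lower Bounds.}
This part works for every rational $\gamma$. A \emph{queue game} has a finite control and a queue of $n\ge1$ bits, initially all $0$, with $n$ given in unary. At each step the front bit is removed, the player picks a move, and an opponent picks one of two responses. Together with the control state, these determine the next control state and a bit $d$ to append. The player wins by never visiting a rejecting control state.

Such a game simulates an alternating Turing machine with $n$ binary tape cells, by rotating the tape through the queue once per machine step. The control stores the head position and the position in the rotation, and writes the input during the first rotation. Alternating polynomial space is EXPTIME and alternating polynomial time is PSPACE~\cite{CKS81}. So deciding the winner is EXPTIME-hard. It is PSPACE-hard under the promise that a winning opponent can force rejection within a given polynomial number of steps.

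Turn the game into a driver whose modes are the control states. Treat $k$ as the removed bit, reading values outside $\{0,1\}$ as $0$, and replace the opponent by a fair coin. When $d$ is appended, the deposit is $d\beta^{1-n}$. The bonus is $-\theta^n\bar d$, where $\bar d$ is the mean of the appended bit, minus a further $\frac1{16}$ in rejecting modes. Its absolute value is at most $\frac1{32}+\frac1{16}<\frac18$.

Under greedy play, if the queue is $z_0\dots z_{n-1}$ then the balance is $y=\sum_jz_j\beta^{-j}$. Indeed, this holds initially. It gives $0\le y-z_0\le\frac17$, so the greedy choice is $k=z_0$, and then~\eqref{eq:balance} preserves it. Hence $k_0=\dots=k_{n-1}=0$, and $k_{i+n}$ is the bit appended at step $i$. The terms $-\theta^n\bar d$ therefore cancel the digit sum in~\eqref{eq:value} in expectation, and every greedy $\sigma$ has
\[
\eVal(\sigma)=v_0-\tfrac1{16}\,\Eh_\sigma\sum_i\theta^i\,\mathbf{1}[c_i\text{ is rejecting}].
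\]
If the player wins, Lemma~\ref{lem:greedy} gives $\gVal(0)=v_0$. Otherwise, since there are finitely many configurations, the opponent can force rejection within some number $J$ of steps. The coin follows the opponent's strategy for $J$ steps with probability at least $2^{-J}$, so
\[
\gVal(0)\le v_0-\tfrac1{16}(\theta/2)^J.
\]
This proves EXPTIME-hardness. When $J$ is polynomial the gap has polynomial bit size, which proves the PSPACE-hardness in Remark~\ref{rem:pspace}. The last sentence of that remark follows because the expected value of a given controller is computable in polynomial time. \qed

\section{Open Theoretical Problems}

When $1/\gamma$ is not an integer, we do not settle whether $\gVal(t)\ge v$ is decidable for MDPs. Our instances always satisfy $\gVal(0)\ge v_0$, so with two weak inequalities Theorem~\ref{thm:exact} covers controllers but not arbitrary policies.

Theorem~\ref{thm:exact} excludes an algorithm that finds optimal policies for all MDPs. We do not know whether there is a single MDP, with a feasible rational threshold, in which no optimal policy is computable.

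\end{document}
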